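# The Incentive Ratio of Per-Server Fair Multi-Resource Allocation for Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-resource allocation mechanism acts on the demands that users declare. The $\alpha$PF-VDS mechanism of Khamse-Ashari et al., which ranges from proportional fairness ($\alpha=1$) to Per-Server Dominant Share Fairness (PS-DSF, $\alpha=\infty$), is not strategy proof. We determine the factor by which one of $N$ equally weighted users can gain by lying. When $\alpha$ is finite and the servers have proportional capacity vectors, the worst-case gain is exactly the root of $\rho^{\alpha}-\rho^{\alpha-1}=1$ in $(1,2]$. For $1<\alpha<\infty$, any departure from proportionality destroys this guarantee: on every other cluster with at least eight resources, with placement constraints allowed, the worst-case gain is $\Theta(N)$. With enough resources it reaches $(1-o(1))N$, the limit set by sharing incentive, even for two servers, positive demands, no placement constraints and an arbitrarily small lie. The two ends of the family behave differently. On arbitrary clusters the worst-case gain is exactly 2 for $\alpha=1$. It is also exactly 2 for PS-DSF when demands are positive and ties are suitably broken. With zero demands allowed, it is $\Theta(N)$ for PS-DSF.

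## 1 Introduction

The users of a computing cluster need several resources in different proportions, and the scheduler usually learns these proportions from the users themselves. On a single server, Dominant Resource Fairness (DRF) ensures that nobody benefits from a false declaration [3], [4].

*Heterogeneous servers* call for a different design. PS-DSF [2] lets each server measure a user's total allocation against what that user could run on the server alone, and apply max-min fairness to these *virtual dominant shares* (VDS). Khamse-Ashari, Lambadaris, Kesidis, Urgaonkar and Zhao [1] replace max-min fairness by $\alpha$-proportional fairness. They show that the resulting mechanism, $\alpha$PF-VDS, has sharing incentive, envy freeness and bottleneck fairness for all $\alpha\ge1$, and they propose $\alpha$ as a way to trade efficiency against fairness.

*Strategy proofness* is set aside in [1], since users of a private cluster are often cooperative. One may still hope to add an approximate version to the list of guarantees. The usual measure is the *incentive ratio* [6], the largest factor by which a lie can increase a user's utility. On one server it is 2 for $\alpha=1$ and 1 for $\alpha=\infty$, which suggests that intermediate values of $\alpha$ are safe. We prove that they are safe on proportional servers. On general clusters they are asymptotically as manipulable as any mechanism with sharing incentive can be.

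### 1.1 Contributions

All results concern equally weighted users and $\alpha\ge1$. They are summarized in Table 1. Our lower bounds hold however the mechanism chooses among multiple solutions.

- We find the exact incentive ratio $\rho_\alpha$ on proportional servers for finite $\alpha$. It equals 2 at $\alpha=1$, equals the golden ratio at $\alpha=2$, and tends to 1 (Section 3).
- For $1<\alpha<\infty$, we show that the ratio is $\Theta(N)$ on *every* non-proportional cluster with at least eight resources, when placement constraints are allowed (Section 4.2).
- For the same values of $\alpha$, we show that the worst case over all clusters is $(1-o(1))N$. Two servers without placement constraints suffice (Section 4.3).
- For positive demands, we give a tie-breaking rule under which PS-DSF has ratio 2, and show that no rule does better. With zero demands, every rule has ratio at least $N/3-3$ (Section 5).

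**Table 1.** Incentive ratios when the number of resources is unrestricted. Constant entries are suprema over $N$.

| Systems | $\alpha=1$ | $1<\alpha<\infty$ | $\alpha=\infty$ |
|---|---|---|---|
| One server | 2 (known [6]) | $\rho_\alpha$ | 1 (known [3], [4]) |
| Any cluster, positive demands | 2 | $(1-o(1))N$ | 2, with the best tie-breaking |
| Any cluster, any demands | 2 | $(1-o(1))N$ | $\Theta(N)$ |

### 1.2 Related Work

**Incentives in multi-resource allocation.** The closest work is [2]. It states that PS-DSF is strategy proof on time-shared servers, but not in general on divisible ones. For positive demands, it also states that a liar cannot harm others without harming itself. It does not bound the liar's gain. The one-server case of $\alpha$PF-VDS is due to Joe-Wong et al. [5], who examine when strategy proofness holds. Other extensions of DRF to heterogeneous servers are given in [9], [10]. The efficiency cost of exact strategy proofness in a single pool is studied in [11].

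**Incentive ratios of markets.** Chen, Deng and Zhang [6] introduced the incentive ratio and proved that it is 2 for Leontief Fisher markets, which correspond to one server and $\alpha=1$. The same value is known for linear markets [7] and for Nash welfare maximization in cake cutting [8]. Our bound for $\alpha=1$ is a mild extension of these results. They all concern allocations that maximize one global objective, whereas $\alpha$PF-VDS is an equilibrium among servers with different objectives. The loss of a common objective is known to produce multiple equilibria in congestion control [12].

## 2 Model and background work

A *cluster* is a set of servers, where server $i$ has capacity $c_{i,r}>0$ of each resource $r=1,\dots,M$. It is *proportional* if all capacity vectors are multiples of one vector.

A *system* consists of a cluster and $N$ users. User $n$ has a nonzero per-task demand vector $\mathbf d_n\ge0$ and is eligible for at least one server. Let $\mathcal N_i$ be the set of users eligible for server $i$. Servers with no eligible user are ignored. Demands are *positive* if $d_{n,r}>0$ for all $n,r$.

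An allocation gives $x_{n,i}\ge0$ tasks to user $n$ on server $i$. It is *feasible* if $x_{n,i}=0$ for $n\notin\mathcal N_i$ and $\sum_n x_{n,i}d_{n,r}\le c_{i,r}$ for all $i,r$. A resource is *saturated* when its constraint is tight, and $n$ *uses* $i$ when $x_{n,i}>0$. Write
$$x_n=\sum_i x_{n,i},\qquad \gamma_{n,i}=\min_{r:\,d_{n,r}>0}\frac{c_{i,r}}{d_{n,r}}.$$
The VDS of user $n$ at server $i$ is $x_n/\gamma_{n,i}$.

### 2.1 The $\alpha$PF-VDS and PS-DSF allocations

**Definition 1** ([1]). For $1\le\alpha<\infty$, a *solution* is a feasible allocation with all $x_n>0$ such that, for every server $i$ and every feasible $\mathbf y$,
$$\sum_{n\in\mathcal N_i}\gamma_{n,i}^{\alpha-1}x_n^{-\alpha}\,(y_{n,i}-x_{n,i})\le0.\tag{1}$$

By linear programming duality, (1) holds exactly when server $i$ has prices $\lambda_{i,r}\ge0$, zero on unsaturated resources, such that for all $n\in\mathcal N_i$,
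$$\gamma_{n,i}^{\alpha-1}x_n^{-\alpha}\le\sum_r\lambda_{i,r}d_{n,r},\quad\text{with equality if $n$ uses $i$.}\tag{2}$$

**Definition 2** ([2, Theorem 1]). For $\alpha=\infty$, a *solution* is a feasible allocation in which every user $n$ has a *bottleneck* at every eligible server $i$. This is a saturated resource $r$ with $d_{n,r}>0$ such that no user consuming $r$ at $i$ has a larger VDS there than $n$.

We take two facts from [1], [2]. Solutions exist, and every solution satisfies *sharing incentive* (Theorem 3 of each paper):
$$x_n\ge\frac1N\sum_{i:\,n\in\mathcal N_i}\gamma_{n,i}.\tag{3}$$

### 2.2 Misreports and the incentive ratio

Suppose that one user $\ell$ reports a demand vector $\mathbf d'$ and any set of eligible servers. Let $\mathbf x$ and $\mathbf x'$ be solutions before and after the misreport. The number of real tasks that $\ell$ can then run is
$$u=\Big(\min_{r:\,d_{\ell,r}>0}\frac{d'_r}{d_{\ell,r}}\Big)\sum_{i:\,\ell\text{ truly eligible}}x'_{\ell,i},$$
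and its *gain* is $u/x_\ell$.

We may assume that the minimum is positive. Rescaling $\mathbf d'$ does not change the resource bundles in solutions, so we take the minimum to be 1. Then
$$\mathbf d'\ge\mathbf d_\ell,\qquad \gamma'_{\ell,i}\le\gamma_{\ell,i},\qquad u\le x'_\ell.\tag{4}$$

A *selection rule* chooses a solution for every reported system. Its *incentive ratio* on a class of systems is the supremum of the gain. No report yields more than $\gamma_{\ell,i}$ real tasks on server $i$, so (3) shows that **the ratio is always at most $N$**.

Our lower bounds use only *overstatements*, in which $\ell$ raises one coordinate of its demand, changes nothing else, and has another positive coordinate. In that case $u=x'_\ell$. An overstatement *secures* gain $R$ if $x'_\ell\ge Rx_\ell$ for all pairs of solutions $\mathbf x,\mathbf x'$. This bounds the ratio of every selection rule from below.

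For finite $\alpha$, the next lemma lets us build examples with zero demands and remove the zeros afterwards.

**Lemma 1.** *Let $1\le\alpha<\infty$, and suppose that an overstatement secures a gain larger than $R$. It still secures $R$ after all zero demands, true and reported, are replaced by a sufficiently small positive number. If there are two servers and every user is eligible for the first, the placement constraints can also be removed by adding one resource.*

All proofs are given in the appendix.

## 3 The exact ratio for proportional servers

For $1\le\alpha<\infty$, let $\rho_\alpha\in(1,2]$ be the unique root of
$$\rho^{\alpha-1}(\rho-1)=1.$$

**Theorem 1.** *Let $1\le\alpha<\infty$. If the cluster is proportional, or if $\alpha=1$, no misreport has gain above $\rho_\alpha$ under any selection rule. Conversely, for every $R<\rho_\alpha$ and every cluster with $M\ge3$, there is a system with positive demands in which an overstatement secures gain $R$.*

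In both cases of the upper bound, the weight $\gamma_{n,i}^{\alpha-1}$ in (1) is a user factor times a server factor. The servers therefore agree on the relative importance of any two users. We next show what happens when they disagree.

## 4 Linear gains on heterogeneous servers

Throughout this section, $1<\alpha<\infty$.

### 4.1 A switch controlled by one user

We first study an auxiliary system in which the weights in (2) are prescribed. Fix constants $\tau\in(0,1)$, $\beta>0$, $\theta>1$ and $\kappa>1$ such that
$$q:=\frac{\kappa}{(\kappa-1)\theta}<1,\qquad \zeta:=\beta(\theta-1)+\tau\theta<1,\qquad \tau\theta<\beta.\tag{5}$$
Fix also $\nu\in(0,1)$, and let $\sigma=2^{-\alpha-2}$. Let $W$ be a large integer and $\eta=W^{-2}$.

The *switch* has five resources and two servers, with capacities
$$X:\ (\kappa,1,1,1,2),\qquad Y:\ (2\beta/\tau,\,2\beta/\tau,\,2\beta/\tau,\,2\beta/\tau,\,\beta).$$
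Its users are as follows.

| Group | Size | Eligible for | Demand |
|---|---|---|---|
| $A$ | $W$ | $X,Y$ | $(1,1,\eta,0,\tau)$ |
| $B$ | $\lceil\beta W\rceil$ | $X,Y$ | $(1,1,0,\eta,1)$ |
| $F$ | $\lceil\kappa^{1/\alpha}W/\theta\rceil$ | $X$ | $(\kappa,0,0,0,0)$ |
| $D_3$ | 1 | $X$ | $(0,0,1,0,0)$ |
| $D_4$ | 1 | $X$ | $(0,0,0,1,0)$ |
| $\ell$ | 1 | $X$ | $(0,1,\hat\sigma,\sigma,0)$ |

The true value of $\hat\sigma$ is $(1-\nu)\sigma$, and the overstated value is $(1+\nu)\sigma$.

An *equilibrium of the switch* is a feasible allocation with positive totals that satisfies (2) with modified weights: $\gamma_{n,i}^{\alpha-1}$ is replaced by $\tau$ for members of $A$ on $Y$, and by 1 for all other pairs. Multiplying all weights at one server by a constant only rescales its prices.

**Lemma 2.** *As $W\to\infty$, all equilibria of the switch before and after the overstatement satisfy, respectively,*
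$$x_\ell\le\frac{1+o(1)}{(1-q)W},\qquad x'_\ell\ge1-\zeta-o(1).$$

Intuitively, groups $A$ and $B$ are almost tied in their preference between the servers. The tie is broken by the prices of resources 3 and 4, and $\ell$ decides which price is higher. The truth keeps $A$ on $X$, while the lie sends it to $Y$.

A task of $A$ that moves to $Y$ displaces only $\tau$ tasks of $B$, so the exchange frees capacity on $X$. Group $F$ takes the freed part of resource 1 and keeps its price high, which stops $A$ and $B$ from expanding further. The freed part of resource 2 then goes entirely to $\ell$.

### 4.2 A dichotomy for clusters

Condition (5) can be met for every $\tau<1$. Any disagreement between two servers is therefore enough to build a switch.

**Theorem 2.** *Let $1<\alpha<\infty$, and fix a non-proportional cluster with $M\ge8$. There is a constant $a>0$ with the following property. For every $\delta>0$ and all sufficiently large $N$, the cluster has a system with at most $N$ users, positive demands and placement constraints, in which overstating one demand by a factor of at most $1+\delta$ secures gain $aN$.*

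Combining Theorems 1 and 2 with the upper bound $N$ gives the following.

**Corollary 1.** *Fix $1<\alpha<\infty$, a selection rule and a cluster with $M\ge8$. Consider all systems on this cluster with at most $N$ users, allowing placement constraints. If the cluster is proportional, the incentive ratio tends to $\rho_\alpha<2$ as $N\to\infty$. Otherwise it is $\Theta(N)$.*

For example, adding one percent of memory to one of two identical servers moves such a cluster from the first case to the second.

### 4.3 The limit set by sharing incentive

When the cluster can be chosen, the leading constant can be made optimal.

**Theorem 3.** *Let $1<\alpha<\infty$ and $\delta\in(0,1)$. There is an $M=M(\alpha,\delta)$ such that, for all sufficiently large $N$, some system has two servers, $M$ resources, at most $N$ users, positive demands and no placement constraints, and overstating one demand by a factor of at most $1+\delta$ secures gain $(1-\delta)N$.*

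Thus no incentive guarantee asymptotically better than the one implied by (3) holds for all clusters.

## 5 Per-server dominant share fairness

We now let $\alpha=\infty$.

### 5.1 Positive demands

With positive demands, Definition 2 says that every server has a saturated resource and serves only users of minimum VDS. The choice among solutions matters. Consider $M$ servers with unit capacities and $M$ users, where user $n$ demands 1 of resource $n$ and a tiny amount of every other resource. Giving each user its own server is a solution. So is sharing all servers equally, which gives every user almost $M$ times as much.

We break ties by lexicographic perturbation, a standard device that is used for linear markets in [13]. Assign distinct positive integers $k(n,i)$ to the user–server pairs, independently of the reports. For $\varepsilon\in(0,1)$, let
$$\tilde\gamma_{n,i}=(1+\varepsilon^{k(n,i)})\,\gamma_{n,i}.$$
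Call a feasible allocation *$\varepsilon$-fair* if every server has a saturated resource and
$$x_{m,i}>0\ \Longrightarrow\ \frac{x_m}{\tilde\gamma_{m,i}}\le\frac{x_n}{\tilde\gamma_{n,i}}\quad\text{for all }n\in\mathcal N_i.\tag{6}$$

The *lexicographic rule* takes the lexicographically smallest $\varepsilon$-fair allocation and lets $\varepsilon\to0$. If a report has a zero entry, the rule may choose any solution, because such a report is useless to a user with positive demands.

**Lemma 3.** *Fix a system with positive demands and a positive misreport by $\ell$. For all sufficiently small $\varepsilon$, any $\varepsilon$-fair allocations $\mathbf x,\mathbf x'$ before and after the misreport satisfy $x'_n\le(2+\varepsilon)x_n$ for every $n\ne\ell$, and $u\le(2+\varepsilon)x_\ell$.*

The idea is that a user who more than doubles its allocation must receive more than the liar can release. Tracing the source of the excess leads to a cycle of exact ties, which the perturbation excludes.

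**Theorem 4.** *On systems with positive demands, the lexicographic rule is well defined, selects a PS-DSF allocation, and has incentive ratio at most 2. Every selection rule has ratio at least 2 on these systems, even with two servers, three resources and four users.*

### 5.2 Zero demands

Positivity is needed in Theorem 4.

**Theorem 5.** *For every $N\ge10$, there is a system with two servers, three resources, at most $N$ users, placement constraints and some zero demands, in which an overstatement secures gain $N/3-3$ under PS-DSF.*

## 6 Conclusion

We determined how far approximate strategy proofness can be added to the guarantees of $\alpha$PF-VDS for equally weighted users. On proportional servers, increasing a finite $\alpha$ lowers the worst-case gain from 2 towards 1. On general clusters with positive demands, the gain is 2 at $\alpha=1$, is $(1-o(1))N$ for every finite $\alpha>1$, and returns to 2 at $\alpha=\infty$ under the lexicographic rule.

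The linear lower bounds use finely tuned demands, so they do not predict the gain on a typical workload. We have not determined whether the dichotomy holds with fewer than eight resources.

## Appendix

**Proof of Lemma 1.** Replace each zero demand by $\xi^2$, where $\xi\to0$.

For the second claim, also make every user eligible for both servers and add a resource. Its capacity is a constant larger than $\sum_n\gamma_{n,1}$ on the first server, and $\xi$ on the second. Users previously excluded from the second server demand 1 of this resource, and the others demand $\xi^2$.

Fix either report. For originally eligible pairs, $\gamma_{n,i}$ is unchanged when $\xi$ is small. For newly eligible pairs, $x_{n,i}\le\gamma_{n,i}\le\xi$. By (3), the totals in solutions stay bounded away from zero. Hence every limit point of perturbed solutions is feasible for the original system and has positive totals.

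If $\mathbf y$ is feasible for the original system, then $(1-\xi)\mathbf y$ is feasible for the perturbed one when $\xi$ is small. Inserting it in (1) and passing to the limit shows that every limit point is an original solution.

If pairs of perturbed solutions had $x'_\ell<Rx_\ell$ for arbitrarily small $\xi$, compactness would give original solutions with $x'_\ell\le Rx_\ell$. This contradicts the hypothesis. ∎

**Proof of Theorem 1.** *Upper bound.* After dividing (1) by a constant at each server, the weight $\gamma_{n,i}^{\alpha-1}$ becomes a number $\omega_n$ independent of $i$. By (4), the liar's new weight satisfies $\omega'_\ell\le\omega_\ell$.

Apply (1) to $\mathbf x$, taking $\mathbf y$ to be $\mathbf x'$ without the liar's tasks on falsely claimed servers. This is feasible by (4). Summing over servers gives
$$\omega_\ell x_\ell^{-\alpha}(u-x_\ell)+\sum_{n\ne\ell}\omega_nx_n^{-\alpha}(x'_n-x_n)\le0.$$
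Next apply (1) to $\mathbf x'$, taking $\mathbf y$ to be $\mathbf x$ without any of the liar's tasks:
$$-\omega'_\ell(x'_\ell)^{1-\alpha}+\sum_{n\ne\ell}\omega_n(x'_n)^{-\alpha}(x_n-x'_n)\le0.$$
Add the two inequalities. Each term $(x_n^{-\alpha}-(x'_n)^{-\alpha})(x'_n-x_n)$ is nonnegative, so for $u>0$,
$$x_\ell^{-\alpha}(u-x_\ell)\le(x'_\ell)^{1-\alpha}\le u^{1-\alpha}.$$
The gain $R=u/x_\ell$ thus satisfies $R^{\alpha-1}(R-1)\le1$, which means $R\le\rho_\alpha$.

*Lower bound.* Use one server and three resources, normalized to unit capacity. On one server the solution is unique, since it maximizes a strictly concave function.

Write $\rho=\rho_\alpha$. Let $V\ge2$ be an integer, $a=\rho^{-\alpha}=1-1/\rho$ and $b=(1-1/V)/\rho$. The liar demands $(1,0,0)$. There are $V$ users with demand $(a,1,0)$ and $2V$ users with demand $(b,0,1)$.

Under the true report, give users of these three types $1/(\rho V)$, $1/V$ and $1/(2V)$ tasks, respectively. All resources are saturated, and (2) holds with the nonnegative prices
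$$\big((\rho V)^\alpha,\ 0,\ (2V)^\alpha-b(\rho V)^\alpha\big).$$

Under the report $(1,1,0)$, give them $1/(V+1)$, $1/(V+1)$ and $1/(2V)$ tasks. Resources 2 and 3 are saturated, and the load on resource 1 is
$$1-\frac1\rho\Big(\frac V{V+1}-\frac{V-1}V\Big)<1.$$
Condition (2) holds with prices $(0,(V+1)^\alpha,(2V)^\alpha)$. The gain is $\rho V/(V+1)$. Take $V$ large and apply Lemma 1. ∎

**Proof of Lemma 2.** Let $n_0=O(W)$ be the number of users. Fix an equilibrium under either report. Let $z_A$ and $z_B$ be the total tasks of $A$ and $B$ on $X$, and let $z=z_A+z_B\le1$.

Resource 5 is unsaturated on $X$. Server $Y$ runs at most $\beta/\tau$ tasks, so its resources 1–4 are unsaturated. Write $\lambda_1,\dots,\lambda_4$ for the prices on $X$, and $\mu$ for the price of resource 5 on $Y$. The equilibrium conditions give the following per-user totals:
$$x_A^{-\alpha}=\min\{\lambda_1+\lambda_2+\eta\lambda_3,\ \mu\},\qquad x_B^{-\alpha}=\min\{\lambda_1+\lambda_2+\eta\lambda_4,\ \mu\},\tag{7}$$
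$$x_F^{-\alpha}=\kappa\lambda_1,\qquad x_{D_j}^{-\alpha}=\lambda_j,\qquad x_\ell^{-\alpha}=\lambda_2+\hat\sigma\lambda_3+\sigma\lambda_4.$$
A group uses a server only if the corresponding term in (7) attains the minimum. The prices $\lambda_1,\lambda_3,\lambda_4,\mu$ are positive, so their resources are saturated.

*Step 1: bounds on prices.* Saturation of resource 1 gives $x_F=(1-z/\kappa)/|F|$. Therefore
$$(W/\theta)^\alpha\le\lambda_1\le(1+o(1))(qW)^\alpha.\tag{8}$$
Saturation of resources 3 and 4 gives
$$x_{D_3}=1-\hat\sigma x_\ell-\eta z_A,\qquad x_{D_4}=1-\sigma x_\ell-\eta z_B.\tag{9}$$
Both quantities are at least $1/2$. Hence $\lambda_3,\lambda_4\le2^\alpha$ and $\hat\sigma\lambda_3+\sigma\lambda_4\le3/4$.

Since $x_\ell\le1$, it follows that $\lambda_2>0$. So resource 2 is saturated and
$$x_\ell=1-z.\tag{10}$$
Some consumer of resource 2 has at least $1/n_0$ tasks on $X$, which gives $\lambda_2\le n_0^\alpha$. Thus $x_\ell\ge(n_0^\alpha+1)^{-1/\alpha}=\Omega(1/W)$.

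*Step 2: the liar breaks the tie.* By (9), $\lambda_3-\lambda_4$ has the sign of
$$(\hat\sigma-\sigma)x_\ell+\eta(z_A-z_B).$$
The first term has magnitude $\Omega(1/W)$, and the second at most $W^{-2}$. For large $W$, we therefore have $\lambda_3<\lambda_4$ under the truth and $\lambda_3>\lambda_4$ under the lie.

*Step 3: the true report.* If $A$ does not use $Y$, then $x_A\le1/W$. If it does, then
$$\mu\le\lambda_1+\lambda_2+\eta\lambda_3<\lambda_1+\lambda_2+\eta\lambda_4.$$
In that case $B$ uses only $Y$, and $x_A=x_B\le\beta/|B|\le1/W$.

In both cases (7) gives $\lambda_1+\lambda_2+\eta\lambda_3\ge W^\alpha$. By (8),
$$x_\ell^{-\alpha}\ge\lambda_2\ge(1-q^\alpha-o(1))W^\alpha.$$
Since $1-q^\alpha\ge(1-q)^\alpha$, the first bound follows.

*Step 4: the overstatement.* By (10), it suffices to show $z\le\zeta+o(1)$. Assume $z>0$. Some group then uses $X$, so $\mu\ge\lambda_1$. By (7) and (8), $x_A,x_B\le\theta/W$.

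Group $A$ consequently consumes at most $\tau\theta$ of resource 5 on $Y$. That resource is saturated, so $B$ has at least $\beta-\tau\theta>0$ tasks on $Y$. Hence
$$\mu\le\lambda_1+\lambda_2+\eta\lambda_4<\lambda_1+\lambda_2+\eta\lambda_3,$$
and $A$ does not use $X$. It follows that
$$z=z_B\le|B|\,\theta/W-(\beta-\tau\theta)=\zeta+o(1).\qquad∎$$

**Proof of Theorem 2.** Choose two non-proportional servers $X,Y$ and leave the others unused. Rescale the resources so that all capacities of $X$ are 1. Number them so that $c_{Y,6}<c_{Y,7}$, and put
$$\tau=(c_{Y,6}/c_{Y,7})^{\alpha-1}<1.$$
Take $\beta=2$, then $\theta>1$ close enough to 1 that $\zeta<1$, and then $\kappa$ large enough that $q<1$. Condition (5) holds. Choose $\nu$ with $(1+\nu)/(1-\nu)\le1+\delta$. Denote the demands and capacities of this switch by $\bar d_{n,r}$ and $\bar c_{i,r}$.

*Construction.* Let $h>0$ be a small constant. Each of the $n_0$ switch users keeps its eligible servers and demands $h^2\bar d_{n,r}$ of resource $r\le5$. Members of $A$ also demand $h$ of resource 6. All other switch users demand $h$ of resource 7.

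For small $h$, these added demands determine $\gamma_{n,i}$ under both reports:
$$\gamma_{n,X}=1/h,\qquad \gamma_{A,Y}=c_{Y,6}/h,\qquad \gamma_{B,Y}=c_{Y,7}/h.$$
The weights in (2) are thus those of the switch, up to a constant at each server.

For each $i\in\{X,Y\}$, add $kW$ *fillers* eligible only for $i$, where $k$ is a large integer constant. A filler demands $c_{i,r}-h^2\bar c_{i,r}>0$ of each resource $r\le5$, and $c_{i,8}$ of resource 8. All unspecified demands are zero. A filler has $\gamma=1$, and the fillers on $i$ together run at most one task.

*The fillers on each server run exactly one task.* Fix any solution under either report. Suppose that resource $r\le5$ has a positive price at $i$. It is saturated, so the switch users consume at least $h^2\bar c_{i,r}$ of it. One of them therefore has $x_{n,i}\bar d_{n,r}\ge\bar c_{i,r}/n_0$. By (2),
$$\lambda_{i,r}\le\frac{\gamma_{n,i}^{\alpha-1}x_n^{-\alpha}}{h^2\bar d_{n,r}}\le h^{-2}(\gamma_{n,i}\bar d_{n,r})^{\alpha-1}\Big(\frac{n_0}{\bar c_{i,r}}\Big)^\alpha\le CW^\alpha,$$
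where $C$ is independent of $k$ and $W$.

If the fillers on $i$ ran less than one task, resource 8 would have price zero there. Applying (2) to a filler with the smallest total would give
$$(kW)^\alpha\le CW^\alpha\sum_{r\le5}c_{i,r},$$
which is false for large $k$.

*Conclusion.* The capacity left to the switch users is therefore exactly $h^2\bar c_{i,r}$ for $r\le5$. They run at most 4 tasks on $X$ and $\beta/\tau$ on $Y$, so resources 6 and 7 are unsaturated when $h$ is small. Every solution thus restricts to an equilibrium of the switch.

By Lemma 2, the overstatement secures gain $((1-q)(1-\zeta)-o(1))W$. There are $O(W)$ users, with a constant independent of $\nu$. Take the largest $W$ for which there are at most $N$ users, and apply Lemma 1. ∎

**Proof of Theorem 3.** For a small constant $t>0$, take the switch with
$$\kappa=2,\qquad\theta=1/t,\qquad\beta=t^2,\qquad\tau=t^4,$$
and with $(1+\nu)/(1-\nu)\le1+\delta$. Then $q=2t$, $\zeta<t$ and $\tau\theta<\beta$. For large $W$ there are at most $(1+3t)W$ users.

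Let $g=\beta\tau^{1/(\alpha-1)}$, and fix an integer $m>(1+\beta)/(\beta g)$. Add $m$ resources, each with capacity 2 on $X$ and $g$ on $Y$. Split $A$ into $m$ subgroups of size at most $\lceil W/m\rceil$. Members of subgroup $j$ demand one unit of the $j$th new resource, and nobody else demands it.

Now $\gamma_{n,X}=1$ for all users, $\gamma_{B,Y}=\beta$ and $\gamma_{A,Y}=g$. Since $(g/\beta)^{\alpha-1}=\tau$, the weights are those of the switch, up to a constant at each server.

We claim that the new resources are unsaturated in every solution. On $X$ this holds because $A$ runs at most one task there. On $Y$, resources 1–4 have price zero. If $n\in A$ uses $Y$, then (2) gives, for every $b\in B$,
$$\beta^{\alpha-1}x_n^{-\alpha}\ge\lambda_{Y,5}\ge\beta^{\alpha-1}x_b^{-\alpha}.$$
Group $B$ runs at most $1+\beta$ tasks in total, so $x_n\le(1+\beta)/(\beta W)$. The load of a subgroup on its new resource is thus at most $\lceil W/m\rceil(1+\beta)/(\beta W)$. This is below $g$ for large $W$, proving the claim.

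Every solution is therefore an equilibrium of the switch. Taking $W=\lfloor N/(1+3t)\rfloor$, Lemma 2 shows that the overstatement secures gain
$$\Big(\frac{(1-2t)(1-t)}{1+3t}-o(1)\Big)N.$$
This exceeds $(1-\delta)N$ for small $t$ and large $N$. Lemma 1 makes all demands positive and removes the placement constraints, with $M=m+6$. ∎

**Proof of Lemma 3.** Consider a cycle $n_1,i_1,\dots,n_p,i_p,n_{p+1}=n_1$ with $p\ge2$. Its users are distinct and different from $\ell$, its servers are distinct, and $n_t,n_{t+1}\in\mathcal N_{i_t}$. Its product
$$\prod_{t=1}^p\frac{\tilde\gamma_{n_t,i_t}}{\tilde\gamma_{n_{t+1},i_t}}\tag{11}$$
is a positive constant times $1\pm\varepsilon^k+O(\varepsilon^{k+1})$, where $k$ is the smallest exponent involved. There are finitely many cycles. For all small $\varepsilon>0$, none of these products equals 1.

Let $L_i=\min_{n\in\mathcal N_i}x_n/\tilde\gamma_{n,i}$. By (6), this minimum is attained by every user of $i$, so it is positive. Measure both allocations against these truthful levels:
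$$v_{n,i}=\frac{x_{n,i}}{\tilde\gamma_{n,i}L_i},\qquad v'_{n,i}=\frac{x'_{n,i}}{\tilde\gamma_{n,i}L_i},$$
where $v'$ is defined only for $n\ne\ell$. Then
$$\sum_iv_{n,i}=1,\qquad\sum_iv'_{n,i}\ge\frac{x'_n}{x_n},\qquad v'_{n,i}\le\frac1{L_i}.\tag{12}$$
The last inequality holds because $x'_{n,i}\le\gamma_{n,i}\le\tilde\gamma_{n,i}$.

At each server choose a resource $r$ saturated by $\mathbf x$. Put
$$a_{n,i}=\tilde\gamma_{n,i}d_{n,r}/c_{i,r}\in(0,1+\varepsilon],\qquad b_i=a_{\ell,i}v_{\ell,i}.$$
Then $\sum_ib_i\le1+\varepsilon$. Saturation under $\mathbf x$ and feasibility of $\mathbf x'$ give
$$b_i+\sum_{n\ne\ell}a_{n,i}v_{n,i}=\frac1{L_i}\ge\sum_{n\ne\ell}a_{n,i}v'_{n,i}.\tag{13}$$

Call a pair $(n,i)$ with $n\ne\ell$ *heavy* if $v'_{n,i}>v_{n,i}+b_i$. A heavy pair has $x'_{n,i}>0$. We establish three facts.

*(a) Every $n\ne\ell$ with $x'_n>(2+\varepsilon)x_n$ belongs to a heavy pair.* This follows from (12) and $\sum_ib_i\le1+\varepsilon$.

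*(b) If $(n,i)$ is heavy, there is an $m\ne\ell$ such that $x_{m,i}>0$ and $(m,i)$ is not heavy.* Let $U=\{m\ne\ell:x_{m,i}>0\}$. If $U$ were empty, (12) and (13) would give $v'_{n,i}\le b_i$, contrary to heaviness.

Suppose that $(m,i)$ is heavy for every $m\in U$. By (13),
$$b_i\ge\sum_{m\in U}a_{m,i}(v'_{m,i}-v_{m,i})>b_i\sum_{m\in U}a_{m,i}.$$
Hence $\sum_{m\in U}a_{m,i}<1$. For the $m\in U$ with the largest $v_{m,i}$, the equality in (13) now gives
$$1/L_i\le b_i+v_{m,i}<v'_{m,i},$$
contradicting (12).

*(c) If $n,m\ne\ell$, $x'_{n,i}>0$ and $x_{m,i}>0$, then*
$$\frac{x'_n}{x'_m}\le\frac{\tilde\gamma_{n,i}}{\tilde\gamma_{m,i}}\le\frac{x_n}{x_m}.\tag{14}$$
These inequalities are (6) for $\mathbf x'$ and for $\mathbf x$. In particular, $x'_m/x_m\ge x'_n/x_n$.

Now draw an arc $n\to i$ for every heavy pair. Draw an arc $i\to m$ for every non-heavy pair with $m\ne\ell$ and $x_{m,i}>0$. If some $n\ne\ell$ has $x'_n>(2+\varepsilon)x_n$, facts (a)–(c) give an infinite directed walk from $n$.

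There is then a simple directed cycle. It has at least two users, since no pair carries arcs in both directions. Multiplying (14) around the cycle shows that (11) equals 1, a contradiction. This proves the claim for $n\ne\ell$.

Finally, consider the servers that $\ell$ uses in $\mathbf x'$ and for which it is truly eligible. If $\ell$ is the only user of each of them in $\mathbf x$, then $x_{\ell,i}=\gamma_{\ell,i}\ge x'_{\ell,i}$ on each, so $u\le x_\ell$. Otherwise some $m\ne\ell$ uses one such server $i$ in $\mathbf x$. By (4) and (6),
$$\frac u{\tilde\gamma_{\ell,i}}\le\frac{x'_\ell}{\tilde\gamma'_{\ell,i}}\le\frac{x'_m}{\tilde\gamma_{m,i}}\le(2+\varepsilon)\frac{x_m}{\tilde\gamma_{m,i}}\le(2+\varepsilon)\frac{x_\ell}{\tilde\gamma_{\ell,i}}.\qquad∎$$

**Proof of Theorem 4.** *The rule is well defined.* Given a feasible $\mathbf x$, let each server $i$ respond with
$$y_{n,i}=\max\Big\{0,\ \tilde\gamma_{n,i}L_i-\sum_{j\ne i}x_{n,j}\Big\},\qquad n\in\mathcal N_i.$$
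Here $L_i$ is chosen so that $\max_r\sum_ny_{n,i}d_{n,r}/c_{i,r}=1$.

This maximum is continuous in $(\mathbf x,L_i)$. As a function of $L_i$, it starts at zero, is unbounded, and is strictly increasing once positive. Thus $L_i$ is unique and continuous in $\mathbf x$. By Brouwer's theorem the response map has a fixed point, and any fixed point is $\varepsilon$-fair.

The conditions for $\varepsilon$-fairness are closed and semialgebraic in $(\mathbf x,\varepsilon)$. The lexicographically smallest $\varepsilon$-fair allocation therefore exists and is a bounded semialgebraic function of $\varepsilon$. A semialgebraic function of one variable is piecewise monotone [14, Ch. 3], so each coordinate has a limit as $\varepsilon\to0$. By closedness, the limit is a PS-DSF allocation.

*Upper bound.* Let $\varepsilon\to0$ in Lemma 3.

*Lower bound.* For small $\nu>0$, let servers $X$ and $Y$ have capacities $(1+\nu,1,1)$ and $(1,1,1+\nu)$. Users $\ell$ and $F$ demand $(1,\nu,\nu)$, while users $G$ and $H$ demand $(\nu,1,\nu)$. User $F$ is eligible only for $X$, user $H$ only for $Y$, and the other two for both. All eligible pairs have $\gamma_{n,i}=1$, except that $\gamma_{\ell,X}=\gamma_{F,X}=1+\nu$.

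In a solution, let $L_i$ be the minimum VDS at server $i$. Then $x_n$ is the maximum of $\gamma_{n,i}L_i$ over its eligible servers, and $n$ uses only servers attaining this maximum.

Consider the true report. If $\ell$ uses $Y$, then $L_Y>L_X$, so $G$ and $H$ both run entirely on $Y$. This gives $x_\ell=L_Y\le1/2$. Otherwise $\ell$ and $F$ both run entirely on $X$, and $x_\ell=x_F\le(1+\nu)/2$.

Now let $\ell$ report $(1,\nu,1+\nu)$. With the new levels,
$$x'_\ell=\max\{L_X/(1+\nu),\,L_Y\},$$
so every user's total is at most $(1+\nu)^2x'_\ell$. If $\ell$ uses $X$, then $L_X>L_Y$ and $G$ does not use $Y$. Hence either $X$ serves only users in $\{F,G\}$, or $Y$ serves only users in $\{\ell,H\}$.

For each of these pairs, the reported demands sum to at most $1+2\nu$ in every coordinate. The server in question has a saturated resource of capacity at least 1. Therefore
$$(1+2\nu)(1+\nu)^2x'_\ell\ge1.$$
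The overstatement secures gain $2/((1+2\nu)(1+\nu)^3)$, which tends to 2. ∎

**Proof of Theorem 5.** Let $W=\lfloor(N-1)/3\rfloor$ and $\eta=N^{-2}$. Servers $X$ and $Y$ have capacities $(1,1,1)$ and $(1,1,W)$. There are $3W+1$ users.

| Group | Size | Eligible for | Demand |
|---|---|---|---|
| $A$ | $W$ | $X,Y$ | $(\eta,1,0)$ |
| $F$ | $W-1$ | $X$ | $(1,0,0)$ |
| $Z$ | $W$ | $Y$ | $(1,0,W)$ |
| $D$ | 1 | $X,Y$ | $(0,0,1)$ |
| $\ell$ | 1 | $X$ | $(0,1,0)$, overstated as $(0,1,1)$ |

Under both reports, all eligible pairs have $\gamma_{n,i}=1$, except that $\gamma_{D,Y}=W$. Members of a group have equal totals, since a poorer member would have no bottleneck at a server used by a richer one.

*The true report.* User $D$ takes all of resource 3 on $X$, so $x_D\ge1$.

Suppose that $x_A>1/W$. Then $A$ uses $Y$, which forces $x_Z<1/W<x_A$. The bottleneck of $Z$ must therefore be resource 3. Group $Z$ alone does not saturate it, so $D$ uses $Y$. But the VDS of $D$ there is at least $1/W>x_Z$, a contradiction. Hence $x_A\le1/W$.

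Resource 1 on $X$ is saturated, being the bottleneck of $F$. Thus
$$x_F\ge\frac{1-\eta}{W-1}>\frac1W\ge x_A.$$
The bottleneck of $A$ on $X$ must then be resource 2, which gives $x_\ell\le x_A\le1/W$.

*The overstatement.* The bottleneck of $D$ on $Y$ is resource 3. Hence
$$x'_D\ge Wx'_Z,\qquad W^2x'_Z+x'_{D,Y}=W.\tag{15}$$

Suppose that resource 1 is saturated on $Y$. Then $Wx'_Z\ge1-\eta$, and (15) gives $x'_D\ge1-\eta$ and $x'_{D,Y}\le W\eta$. Since $x'_{D,X}\le1-x'_\ell$, we obtain $x'_\ell\le(W+1)\eta<1/N$. This contradicts (3).

The bottleneck of $A$ on $Y$ is therefore resource 2, and $A$ runs one task in total there. If $A$ also uses $X$, the bottleneck condition for $F$ gives $x'_A\le x'_F\le1/(W-1)$. In either case, $A$ runs at most $1/(W-1)$ tasks on $X$.

If the liar's bottleneck is resource 2, it follows that $x'_\ell\ge1-1/(W-1)$. If it is resource 3, then $x'_\ell\ge x'_D$, and (15) gives $x'_D\ge W/(W+1)$. In both cases the gain is at least
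$$W\Big(1-\frac1{W-1}\Big)\ge W-2\ge\frac N3-3.\qquad∎$$
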